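# THE FAILURE PROBABILITY OF THE STATISTICAL RESTRICTED ISOMETRY PROPERTY FOR ALLTOP GABOR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $m\times m^2$ Alltop Gabor matrix is known to distort the energy of a $k$-sparse vector with random support by more than $\delta$ with probability at most about $2\exp(-\delta^2m/8k)$. This paper determines how far that bound can be improved, for fixed $\delta$ and large prime $m$. For the worst choice of signal values, the probability is $m^{-\Theta(\delta\sqrt m)}$ throughout the range $800\sqrt m\le k\le m$. For $m\equiv2\pmod 3$ and small $\delta$, the constant in the exponent lies asymptotically between $2/\sqrt3$ and $3/2$. Over fields of order $p^2$ it tends to $1$. We also show that basis pursuit fails with probability $m^{-\Theta(\sqrt m)}$ when $800\sqrt m\le k\le c\,m/\log m$. So the Alltop matrix has an error floor which Gaussian matrices do not have.

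***Index Terms***— deterministic compressive sampling, Gabor matrices, statistical RIP, large deviations

## 1. INTRODUCTION

Compressive sampling recovers a $k$-sparse vector $f\in\mathbb C^N$ from measurements $Af\in\mathbb C^m$. If $A$ is deterministic, its coherence certifies the recovery of all such vectors only up to $k$ of order $\sqrt m$ [3]. The *statistical restricted isometry property (StRIP)* of [2] passes this limit by allowing a fraction $\epsilon$ of exceptional signals. The value of such a guarantee depends on the size of $\epsilon$.

Kaplan, Pohl and Lee [1] proved StRIP for the Gabor matrix generated by the Alltop window [4], in prime dimensions $m\equiv 2\pmod 3$. Their $\epsilon$, like the one in [2], is roughly $2\exp(-\delta^2m/8k)$. It grows with $k$ and is only polynomially small when $k$ is of order $m/\log m$. At that sparsity, the guarantees for basis pursuit in [5, 6] also have polynomial failure bounds. Related coherence conditions are given in [7]. More recent work finds the phase transition of basis pursuit for deterministic matrices of bounded redundancy [8] and treats random supports for randomly subsampled unitary matrices [9]. To our knowledge, none of these works determines the order of the failure exponent for the Alltop matrix.

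This paper proves upper and lower bounds of matching order. In the signal model used in the proofs of [1], the failure probability is zero for $k\le1+\delta\sqrt m$. For $800\sqrt m\le k\le m$ and large $m$, its logarithm is of order $-\delta\sqrt m\log m$, whatever the value of $k$. The congruence $m\equiv2\pmod3$, which serves in [1] to make the row sums vanish, has a second effect. It forces cancellation in the Gram matrix and makes the exponent strictly larger than over fields of order $p^2$.

We also treat values drawn uniformly from the sphere. For prime $m$, our bounds in that model match in order when $k=O(\sqrt m\log m)$ and leave a gap for larger $k$. Finally, we find the order of the failure exponent of basis pursuit for $800\sqrt m\le k\le c\,m/\log m$. All proofs are in the appendix.

## 2. NOTATIONS AND STATISTICAL RIP

**General notations** Throughout, $p\ge5$ is a prime, $m\in\{p,p^2\}$, and $\mathbb F$ is the field with $m$ elements. Its quadratic character is $\chi$, and $\psi(x)=\exp(2\pi\mathrm i\,\mathrm{Tr}(x)/p)$. We put
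$$N=m^2,\qquad \mu=m^{-1/2},\qquad \ell=\log m .$$
The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters. The parameters $\delta\in(0,1)$ and $\eta\in(0,1/2)$ are fixed. "Large $m$" means $m\ge m_0(\delta,\eta)$.

The Alltop window is $\alpha(x)=\mu\,\psi(x^3)$. The Gabor matrix $G_\alpha\in\mathbb C^{m\times N}$ has the columns $x\mapsto\alpha(x-\tau)\psi(\nu x)$ for $(\tau,\nu)\in\mathbb F^2$. For $m=p$ this is the usual Gabor matrix over $\mathbb Z_m$.

**StRIP** Given values $v\in\mathbb C^k$ with $\|v\|_2=1$, let
$$f=\sum_{j=1}^k v_je_{\lambda_j},\qquad S=\{\lambda_1,\dots,\lambda_k\},\tag{1}$$
where $(\lambda_1,\dots,\lambda_k)$ is a uniformly random sequence of distinct column indices.

**Definition 1:** *Let $\epsilon(v,\delta)=\Pr\big(\,|\|G_\alpha f\|_2^2-1|>\delta\big)$. The failure probabilities for worst and for uniform values are*
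$$\epsilon_{\rm w}(k,\delta)=\sup_v\epsilon(v,\delta),\qquad \epsilon_{\rm u}(k,\delta)=\mathbb E_v\,\epsilon(v,\delta),$$
*where the supremum and the uniform average are over the unit sphere of $\mathbb C^k$.*

The definition of StRIP in [1] refers to $\epsilon_{\rm u}$. The proof there leaves the distribution of the values unspecified and bounds the larger quantity $\epsilon_{\rm w}$.

**Theorem 1 ([1]):** *If $m\equiv2\pmod 3$ is prime and $k<1+(N-1)\delta$, then*
$$\epsilon_{\rm w}(k,\delta)\le2\exp\Big(-\Big(\delta-\frac{k-1}{N-1}\Big)^2\frac m{8k}\Big).$$

## 3. THE FAILURE PROBABILITY OF STRIP

**Properties of the Gram matrix** Define $\phi_{a,b}(x)=\mu\,\psi(ax^2+bx)$ and $\zeta_a=\psi((a/3)^3)$. Column $(\tau,\nu)$ of $G_\alpha$ equals $\psi(x^3)\zeta_a\phi_{a,b}(x)$ with $a=-3\tau$ and $b=3\tau^2+\nu$ (cf. [10]). Multiplication by $\psi(x^3)$ is unitary. We may therefore replace $G_\alpha$ by the matrix $A$ with columns
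$$g_\lambda=\zeta_a\phi_{a,b},\qquad\lambda=(a,b)\in\mathbb F^2 .$$

**Lemma 2:** *Let $H=A^*A-I$. Put $\rho=\sqrt3/2$ if $m\equiv2\pmod3$, and $\rho=1$ otherwise. The following hold for all $x\in\mathbb C^N$.*

- ***(G1)*** *$H$ has zero diagonal, $|H_{\lambda\lambda'}|\le\mu$, and $\|H\mathbf 1\|_\infty\le3\sqrt m$.*
- ***(G2)*** $\|Hx\|_2^2=(m-2)\,x^*Hx+(m-1)\|x\|_2^2$.
- ***(G3)*** $\|Ax\|_2^2\le\sqrt2\,\|x\|_1\|x\|_2$.
- ***(G4)*** $|x^*Hx|\le\rho\mu\|x\|_1^2+\|x\|_2^2$.

Property (G3) is a form of the standard fourth moment estimate for the parabola [11]. Property (G4) improves the coherence bound $\mu\|x\|_1^2$ for widely spread vectors. It comes from cubing the entries of $H$ and using that $-3$ is a non-square when $m\equiv2\pmod 3$.

**Worst values** By (G1), $\epsilon_{\rm w}(k,\delta)=0$ for $k\le1+\delta\sqrt m$. Our main result describes what happens above this level.

**Theorem 3:** *Let $m$ be large, let $k\le m$, and define $\kappa\in[0,\infty]$ by*
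$$\epsilon_{\rm w}(k,\delta)=m^{-\kappa\,\delta\sqrt m}.$$

- *(a) One has $\kappa\ge1-\eta$. If $m\equiv2\pmod3$, then $\kappa\ge2/\sqrt3-\eta$.*
- *(b) Let $m$ be prime. If $k\ge800\sqrt m$, then $\kappa\le C$. Moreover, there is $\delta_0(\eta)>0$ such that $\kappa\le3/2+\eta$ whenever $\delta\le\delta_0(\eta)$ and $k\ge(1+\eta)\delta\sqrt m$.*
- *(c) If $m=p^2$ and $k\ge\delta\sqrt m+2$, then $\kappa\le1+\eta$.*

*Remark 1:* Whenever $\epsilon_{\rm w}\neq0$, the exponent in Theorem 1 is at most $\delta\sqrt m/8$. Part (a) therefore gains at least a factor of order $\log m$. For $k$ of order $m/\log m$ it gains a factor of order $\sqrt m$. By (b), only a constant factor remains to be gained.

**Uniform values** Averaging over the values gives bounds that decrease with $k$.

**Theorem 4:** *Let $m$ be large and $800\sqrt m\le k\le m$. Put $\Lambda=\sqrt m\log m$ and $r=\max\{1,k/\Lambda\}$. Then*
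$$c_\delta\,\Lambda\, r^{1/2}\ \le\ \log\frac1{\epsilon_{\rm u}(k,\delta)}\ \le\ \begin{cases}C\Lambda\, r^{3/5},&m=p,\\ C\Lambda\, r^{1/2},&m=p^2.\end{cases}$$

*Remark 2:* The uniqueness-guaranteed StRIP of [1] includes StRIP. Our lower bounds on the failure probability therefore apply to it as well.

## 4. THE ERROR FLOOR OF BASIS PURSUIT

We say that basis pursuit recovers $f$ if $f$ is the unique minimizer of $\|x\|_1$ subject to $G_\alpha x=G_\alpha f$. Let $P(v)$ be the probability that the signal (1) is not recovered. Let $P_{\rm all}(k)$ be the probability that some vector supported in $S$ is not recovered. Clearly $P(v)\le P_{\rm all}(k)$.

**Theorem 5:** *Let $m$ be large and $800\sqrt m\le k\le c\,\eta^2m/\log m$.*

- *(a) One has $P_{\rm all}(k)\le(k/m^2)^{(1/2-\eta)\sqrt m}$.*
- *(b) If $m$ is prime, then $P(v)\ge(k/m^2)^{9\sqrt m}$ for every $v$ with $k$ nonzero entries.*
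- *(c) If $m=p^2$, then $P_{\rm all}(k)\ge(k/m^2)^{(1/2+\eta)\sqrt m}$.*

*Remark 3:* For prime $m$ and $k$ in this range, basis pursuit thus fails with probability $m^{-\Theta(\sqrt m)}$ under every distribution of nonzero values that is independent of the positions.

## 5. DISCUSSION

The simulations in [1] show similar recovery errors for Alltop and Gaussian matrices. Our results separate the two by their rare failures. A Gaussian matrix distorts a given vector by more than $\delta$ with probability at most $2e^{-c\delta^2m}$. For $k\le c\,m/\log m$, basis pursuit with such a matrix fails with probability at most $2e^{-cm}$ [3, Ch. 9]. The Alltop matrix attains neither rate. These statements are asymptotic and do not concern the dimensions $29$ and $101$ simulated in [1].

For prime $m$, the exact constants in Theorems 3 and 5 remain open, as does the exponent of $r$ in Theorem 4. By (10) below, an exponent above $1/2$ would imply a power saving over the coherence bound for the norms of all column submatrices of size $m^{1/2+\varepsilon}$, for small $\varepsilon>0$.

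## 6. APPENDIX – PROOFS

The upper bound for StRIP has two stages. A deletion argument in the spirit of [16] removes the small values. The remaining event is covered by few convex sets, as in the theory of nonlinear large deviations [13, 14], and each set is estimated by relative entropy as in [15]. The proof of (G4) uses positivity in the manner of [12]. Several lower bounds use familiar objects: Knapp boxes, subfields, and the periodized Gaussian, whose role as a substitute for a Dirac comb appears in [17].

**Proof (Lemma 2):** For fixed $a$, the vectors $\phi_{a,b}$ form an orthonormal basis. Hence $AA^*=mI$ and $H^2=(m-2)H+(m-1)I$, which is (G2).

We use the classical facts [18, Ch. 5] that $\gamma=\sum_x\psi(x^2)$ satisfies $\gamma^2=\chi(-1)m$, that $\sum_x\psi(ax^2)=\chi(a)\gamma$ for $a\ne0$, and that $|\sum_x\psi(x^3)|\le2\sqrt m$. Completing the square gives
$$\phi_{a,b}^*\phi_{a',b'}=\frac\gamma m\,\chi(a'-a)\,\psi\Big(-\frac{(b'-b)^2}{4(a'-a)}\Big),\qquad a\ne a'.\tag{2}$$
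Also $A\mathbf 1=\sqrt m\,(\sum_a\zeta_a)e_0$, so $|g_\lambda^*A\mathbf 1|\le2\sqrt m$. This proves (G1).

The numbers $x+y$ and $x^2+y^2$ determine the unordered pair $\{x,y\}$. Expanding the fourth power therefore gives $\sum_\lambda|g_\lambda^*u|^4\le2\|u\|_2^4$. By duality and Hölder's inequality,
$$\|Ax\|_2^2\le\sqrt2\,\|x\|_{4/3}^2\le\sqrt2\,\|x\|_1\|x\|_2 .$$

For $\rho=1$, (G4) follows from (G1). Let $m\equiv2\pmod3$. Then $\mathbb F$ has no primitive cube root of unity, so $\chi(-3)=-1$. Define $\widetilde H$ like $H$, with the character $\psi^3$ in place of $\psi$. This replaces $\gamma$ by $\chi(3)\gamma$, and (2) yields
$$\widetilde H_{\lambda\lambda'}=\chi(-3)\,m\,(H_{\lambda\lambda'})^3=-m\,(H_{\lambda\lambda'})^3 .$$
For $a\ne a'$ write $\overline{x_\lambda}H_{\lambda\lambda'}x_{\lambda'}=\mu|x_\lambda x_{\lambda'}|e^{\mathrm i\theta_{\lambda\lambda'}}$. Put $y_\lambda=x_\lambda^3/|x_\lambda|^2$, with $y_\lambda=0$ if $x_\lambda=0$. Then
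$$x^*Hx+\tfrac16\,y^*\widetilde Hy=\mu\sum_{\lambda,\lambda':\,a\ne a'}|x_\lambda x_{\lambda'}|\big(\cos\theta_{\lambda\lambda'}-\tfrac16\cos3\theta_{\lambda\lambda'}\big)\le\tfrac{\sqrt3}2\mu\|x\|_1^2,$$
because $\frac32t-\frac23t^3\le\frac{\sqrt3}2$ on $[-1,1]$. Both $I+H$ and $I+\widetilde H$ are Gram matrices. So $x^*Hx$ and $y^*\widetilde Hy$ are at least $-\|x\|_2^2$, and (G4) follows. ∎

**Tools for the upper bounds** In all upper bounds on probabilities, we take $\lambda_1,\dots,\lambda_k$ independent and uniform. For $k\le m$, the event $\mathcal D$ that they are distinct has probability at least $1/2$. Returning to the model (1) thus costs a factor of at most $2$.

**Lemma 6:** *For $0<\theta\le1$, the unit $\ell_1$-ball of $\mathbb C^N$ is a union of at most $\exp(C\theta^{-2}\ell^2)$ convex cells such that $\|H(x-x')\|_\infty\le\theta\mu$ whenever $x,x'$ lie in the same cell.*

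**Proof:** We use Maurey's empirical method. Each $x$ in the ball is the mean of a random vector with values among the $4N$ vectors $\sqrt2\,\mathrm i^je_\lambda$. Let $y$ be the average of $q$ independent copies. By (G1) and Hoeffding's inequality for the real and imaginary parts,
$$\Pr\big(\|H(x-y)\|_\infty>\theta\mu/2\big)\le4Ne^{-q\theta^2/36}.$$
This is less than $1$ for some $q\le C\theta^{-2}\ell$. There are at most $(4N)^q$ possible $y$. Take the cells $\{x:\|x\|_1\le1,\ \|H(x-y)\|_\infty\le\theta\mu/2\}$. ∎

**Lemma 7:** *Let $m$ be large, $k\le m$ and $\|v\|_2\le1$. Let $x_j\in\mathbb C^N$ depend only on $\lambda_1,\dots,\lambda_{j-1}$ and satisfy*
$$\|x_j\|_2\le1,\qquad\|x_j\|_1\le\sqrt m,\qquad|x_j^*Hx_j|\le1 .$$
*Put $X_j=\overline{v_j}\,(Hx_j)_{\lambda_j}$, and let $1\le t\le m^{4/5}$ be an integer. With probability at least $1-2m^{-t/6}$, there is a set $T$ with $|T|\le t$ such that*
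$$\Big|\sum_{i\le j,\ i\notin T}X_i\Big|\le2/\ell\qquad\text{for all }j\le k .$$

**Proof:** Write $\mathbb E_{j-1}$ for the expectation given $\lambda_1,\dots,\lambda_{j-1}$. By (G2) and (G1),
$$\sum_j\mathbb E_{j-1}|X_j|^2\le2/m,\qquad\sum_j|\mathbb E_{j-1}X_j|\le3\mu .$$
Let $\beta=1/(t\ell^3)$ and $T=\{j:|X_j|>\beta\}$. The conditional probabilities of the events $j\in T$ sum to at most $q=2/(m\beta^2)$. Hence $\mathbb E\,y^{|T|}\le e^{(y-1)q}$ for $y\ge1$. Taking $y=t/q$ gives
$$\Pr(|T|\ge t)\le(2et\ell^6/m)^t\le m^{-t/6}.$$

The moduli of the conditional means of $X_j1_{j\notin T}$ sum to at most $3\mu+2/(m\beta)\le1/\ell$. For the centered variables we use Freedman's inequality [19]. It states that a real martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $V$, ever reaches $y>0$ with probability at most $\exp(-y^2/(2V+2by))$. Apply it to both signs of the real and imaginary parts, with $b=2\beta$, $V=2/m$ and $y=1/(2\ell)$. All centered partial sums then have modulus at most $1/\ell$, except with probability $4e^{-t\ell^2/9}\le m^{-t/6}$. ∎

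**Lemma 8:** *Let $m$ be large, $k\le m$, $\|v\|_2=1$ and $|v_1|\ge|v_2|\ge\cdots$, with $v_j=0$ for $j>k$. Put $f_j=\sum_{i\le j}v_ie_{\lambda_i}$ and $Q_j=f_j^*Hf_j$. For integers $0\le n\le k$ and $3\le t\le m^{4/5}/7$, let*
$$B=\sum_{j=n+1}^{n+t}|v_j|,\qquad B'=\sum_{j=1}^{8t}|v_j|,\qquad\Delta=2\mu BB'+8/\ell .$$
*Then*
$$\Pr(\mathcal D,\ |Q_k|>\delta)\le\Pr(\mathcal D,\ |Q_n|>\delta-\Delta)+4m^{-t/6}.\tag{3}$$

**Proof:** We may assume $\Delta\le\delta$, since otherwise (3) is trivial. Then $\mu B^2\le\mu BB'\le1$.

1) Set $x_j=f_{j-1}$ if $j>n$, the positions $\lambda_1,\dots,\lambda_{j-1}$ are distinct, and $|Q_{j-1}|\le1$. Otherwise set $x_j=0$. Lemma 7 provides a set $T_0$ for the corresponding variables $X_j$, except with probability $2m^{-t/6}$.

2) Fix $T\subset\{n+1,\dots,k\}$ with $|T|\le t$, and define
$$x_j^T=\sum_{i\in T,\ i>j}v_ie_{\lambda_i},\qquad X_j^T=\overline{v_j}\,(Hx_j^T)_{\lambda_j}.$$
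Then $\|x_j^T\|_1\le B$ and $|X_j^T|\le\mu B|v_j|$. Condition on distinct values of $(\lambda_i)_{i\in T}$. Lemma 7, with $7t$ in place of $t$, applies to $(X^T_j)_{j\notin T}$. Its exceptional set and $T$ together have at most $8t$ elements. Hence
$$\Big|\sum_jX_j^T\Big|\le\mu BB'+2/\ell,\tag{4}$$
except with probability $2m^{-7t/6}$. There are at most $m^t$ sets $T$. So on $\mathcal D$, (4) holds for all of them, except with probability $2m^{-t/6}$.

3) Suppose that $\mathcal D$ and the conclusions of 1) and 2) hold, and that $|Q_n|\le\delta-\Delta$. Assume there is a first index $j>n$ with $|Q_j|>\delta$. Then $Q_j-Q_n=2\,\mathrm{Re}\sum_{i\le j}X_i$. For $T=T_0\cap\{n+1,\dots,j\}$, exchanging the order of summation shows that $\sum_{i\in T}X_i$ is the conjugate of $\sum_iX_i^T$. Thus
$$|Q_j-Q_n|\le2\,(2/\ell+\mu BB'+2/\ell)=\Delta,$$
a contradiction. ∎

**Proof (Theorem 3 (a)):** All error terms below are uniform in $v$.

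1) Padding $v$ with zeros and sorting it does not change the law of $f$. So let $k=m$ and apply Lemma 8 with
$$n=\lceil\sqrt m\,\ell^2\rceil,\qquad t=\lceil12\sqrt m\rceil .$$
Since $B\le t/\sqrt n$ and $B'\le\sqrt{8t}$, we have $\Delta=O(1/\ell)$. The last term of (3) is at most $4m^{-2\sqrt m}$.

2) We have $\|f_n\|_1\le\sqrt n$. Dilate the cells of Lemma 6, for $\theta=\ell^{-3}$, by the factor $\sqrt n$. There are at most $e^{C\ell^8}$ cells, and $x^*Hx$ varies by at most $2\theta\mu n=O(1/\ell)$ on each. Fix a cell $\mathcal K$ containing a point with $|x^*Hx|>\delta-\Delta$. Let $\mathcal E$ be the event that $\lambda_1,\dots,\lambda_n$ are distinct and $f_n\in\mathcal K$. It suffices to prove
$$\log(1/\Pr\mathcal E)\ge(1-o(1))\,\rho^{-1}\delta\sqrt m\,\ell.\tag{5}$$

Assume $\Pr\mathcal E>0$. Let $P_j\in\mathbb R^N$ be the law of $\lambda_j$ given $\mathcal E$, and put
$$z=\sum_{j\le n}v_jP_j,\qquad w=\sum_{j\le n}P_j,\qquad d=\sum_{j\le n}|v_j|^2P_j .$$
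By convexity, $z=\mathbb E[f_n\mid\mathcal E]$ lies in $\mathcal K$. So $|z^*Hz|\ge\delta-o(1)$. Distinctness gives $w_\lambda\le1$. Also $\sum_\lambda d_\lambda\le1$, and $|z_\lambda|^2\le w_\lambda d_\lambda$ by the Cauchy–Schwarz inequality.

Split the column indices into
$$I_1=\{w_\lambda>\ell^{-2}\},\qquad I_2=\{\mu\ell^{-10}<w_\lambda\le\ell^{-2}\},\qquad I_3=\{w_\lambda\le\mu\ell^{-10}\}.$$
Let $z_i$ be the restriction of $z$ to $I_i$. Let $s_i$ and $D_i$ be the sums of $w$ and $d$ over $I_i$.

3) Let $U$ be the uniform law on the column indices. Relative entropy is convex, and it is superadditive with respect to a product reference measure. Hence
$$\log\frac1{\Pr\mathcal E}\ge\sum_{j\le n}\mathrm{KL}(P_j\|U)\ge n\,\mathrm{KL}\Big(\frac wn\Big\|U\Big)=\sum_\lambda\Big(w_\lambda\log\frac{Nw_\lambda}n-w_\lambda+\frac nN\Big).$$
Every summand on the right is nonnegative. Keeping only $I_1$ and $I_2$ gives
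$$\log(1/\Pr\mathcal E)\ge(1-o(1))\big(\tfrac32s_1+s_2\big)\ell.\tag{6}$$

4) We have $\|z_3\|_2^2\le\mu\ell^{-10}$ and $\|z_3\|_1\le\sqrt n$. So $\|Az_3\|_2=O(\ell^{-2})$ by (G3). Moreover, $\|A(z_1+z_2)\|_2^2\le1+\mu n=O(\ell^2)$. As the supports are disjoint,
$$(z_1+z_2)^*Hz_3=(A(z_1+z_2))^*Az_3=O(1/\ell).$$
Thus deleting $z_3$ changes $z^*Hz$ by $o(1)$.

Next, $\|z_2\|_2^2\le\ell^{-2}$ and $\|z_i\|_1\le\sqrt{s_iD_i}$. Apply (G4) to $z_2$ and (G1) to the other terms. This gives
$$\begin{aligned}(\delta-o(1))\sqrt m&\le\|z_1\|_1^2+2\|z_1\|_1\|z_2\|_1+\rho\|z_2\|_1^2\\&\le\big(\rho^{-1/2}\sqrt{s_1D_1}+\rho^{1/2}\sqrt{s_2D_2}\big)^2\\&\le\rho^{-1}s_1+\rho s_2\ \le\ \rho\big(\tfrac32s_1+s_2\big),\end{aligned}$$
where we used $D_1+D_2\le1$ and $\rho^{-2}\le4/3$. Together with (6), this proves (5). ∎

**Tools for the lower bounds** Lower bounds on probabilities are proved directly in the model (1). Since $k(k-1)\cdots(k-s+1)\ge(k/e)^s$ for $s\le k$, every fixed index set $R$ with $|R|\le k$ satisfies
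$$\Pr(R\subset S)\ge(k/eN)^{|R|}.\tag{7}$$

*Knapp boxes.* Let $m$ be a large prime, $1\le r\le\sqrt m$, and $n=\lfloor\sqrt m/(48r^{1/5})\rfloor$. Let $u$ be the normalized indicator of $\{0,\dots,n-1\}$. Let $R$ consist of the integer pairs with $0\le a\le m/(12n^2)$ and $0\le b\le m/(12n)$. For $(a,b)\in R$, the phase of $\phi_{a,b}$ lies in $[0,\pi/3]$ on the support of $u$. Hence $|g_\lambda^*u|^2\ge n/(4m)$ on $R$. Counting the points of $R$ gives
$$|R|\le800\sqrt m\,r^{3/5},\qquad\sum_{\lambda\in R}|g_\lambda^*u|^2\ge\frac m{576n^2}\ge4r^{2/5}.\tag{8}$$

*Subfields.* Let $m=p^2$. Write $\mathbb F=\mathbb F_p(\omega)$ with $\omega^2\in\mathbb F_p$. The kernel of the trace is $V=\omega\mathbb F_p$, and $\zeta_a=1$ for $a\in V$. For $a=\omega a_1$, $b=\omega b_1$ and $x=x_1+\omega x_2$, with coordinates in $\mathbb F_p$,
$$\mathrm{Tr}(ax^2+bx)=2\omega^2x_2(2a_1x_1+b_1).$$
Let $u$ be the normalized indicator of $\mathbb F_p$. For $\lambda=(a,b)$ and $\lambda'=(a',b')$ in $V^2$, it follows that
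$$|g_\lambda^*u|^2=\mu,\qquad H_{\lambda\lambda'}=\mu\quad\text{if }a\ne a'.\tag{9}$$

**Proof (Theorem 3 (b), (c)):** Values that we do not specify are zero. The distortions obtained exceed $\delta$ strictly, so sufficiently small nonzero values would serve equally well.

1) Let $m$ be prime. We construct columns on which the coherence bound is almost attained. Fix an integer $q\ge2$ with $(1-1/q)^{-2}\le1+\eta/2$, and let $D=2\,q!$. For $1\le a<a'\le q$ and integers $n,n'$, formula (2) reads
$$\phi_{a,Dn}^*\,\phi_{a',Dn'}=\mu\,\varepsilon_{aa'}\exp\big(-2\pi\mathrm i\,M_{aa'}(n'-n)^2/m\big).$$
Here $M_{aa'}=D^2/(4(a'-a))$ is a nonzero integer and $\varepsilon_{aa'}\in\{\pm1,\pm\mathrm i\}$.

The polynomials $(y_{a'}-y_a)^2$, $a<a'$, are linearly independent, since each has its own mixed monomial. At a point $y\in\mathbb R^q$ with algebraically independent coordinates, the numbers $M_{aa'}(y_{a'}-y_a)^2$ are therefore linearly independent over $\mathbb Q$. By Kronecker's theorem, the positive real multiples of this vector of numbers are dense modulo $1$. After rescaling $y$, we thus have
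$$\mathrm{Re}\big[\varepsilon_{aa'}\exp(-2\pi\mathrm i\,M_{aa'}(y_{a'}-y_a)^2)\big]>1-1/q\qquad\text{for all }a<a'.$$
These inequalities persist on a box $\prod_a[y_a,y_a+\vartheta]$. There are only finitely many patterns $(\varepsilon_{aa'})$, so $\vartheta\in(0,1)$ can be chosen to depend on $q$ alone. Put $\delta_0(\eta)=\vartheta$.

2) Let $\delta\le\delta_0(\eta)$. Let $s$ be the least multiple of $q$ with $\mu s(1-1/q)^2>\delta$. For large $m$, we have $s\le k$ and $s/q\le\vartheta\sqrt m$. For each $a\le q$, choose $s/q$ consecutive integers $n$ in $\sqrt m\,[y_a,y_a+\vartheta]$. Give the column $(a,Dn)$ the value $\overline{\zeta_a}/\sqrt s$. These $s$ columns are distinct, and the resulting vector satisfies
$$f^*Hf\ge\mu s(1-1/q)^2>\delta .$$
The values belonging to the same $a$ are equal. So the model (1) with these values produces this $f$ with probability at least
$$((s/q)!)^q\,N^{-s}\ge\big(s/(eqN)\big)^s=m^{-(3/2+o(1))s}.$$
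Since $s\le(1+\eta/2)\delta\sqrt m+q$, we get $\kappa\le3/2+\eta$.

3) Now let $\delta$ be arbitrary and $k\ge800\sqrt m$. Take $R$ and $u$ from (8) with $r=1$, and take values proportional to $(g_\lambda^*u)_{\lambda\in R}$. With probability at least $N^{-|R|}$, each value lands on its own index. Then $\|Af\|_2^2\ge|u^*Af|^2\ge4$. Thus $\kappa\le1600/\delta$. Using 2) with $\eta=1/4$ when $\delta\le\delta_0(1/4)$, we obtain $\kappa\le C$ for all $\delta$. This proves (b).

4) Let $m=p^2$. Take $s=\lfloor\delta p\rfloor+2\le p$ values equal to $s^{-1/2}$. If their positions lie in $V^2$ and have distinct first coordinates, then $f^*Hf=(s-1)\mu>\delta$ by (9). This has probability at least $(p/e)^sp^sN^{-s}=(em)^{-s}$, which proves (c). ∎

**Proof (Theorem 4):** 1) We first bound $\epsilon_{\rm u}$ from above. For $k\le\Lambda$, use $\epsilon_{\rm u}\le\epsilon_{\rm w}$ and Theorem 3 (a). For $k>\Lambda$, put
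$$t=\big\lfloor(\delta k\sqrt m/(1280\,\ell))^{1/2}\big\rfloor .$$
For large $m$, we have $3\le t\le m^{4/5}/7$ and $8t\le k$.

Write $v=\xi/\|\xi\|_2$ with a standard complex Gaussian vector $\xi$. Chernoff's bound gives $\Pr(\|\xi\|_2^2\le k/2)\le e^{-k/8}$. Since $\mathbb E\,e^{|\xi_j|^2/2}=2$, the probability that some $8t$ entries of $\xi$ have total energy above $20t\ell$ is at most $(2m)^{8t}m^{-10t}\le m^{-t}$.

Outside these two events, sort $v$ and apply Lemma 8 with $n=0$. Then $BB'\le B'^2\le320t^2\ell/k$, so $\Delta\le\delta/2+8/\ell<\delta$. As $Q_0=0$,
$$\epsilon_{\rm u}(k,\delta)\le e^{-k/8}+m^{-t}+8m^{-t/6}\le\exp(-c_\delta\Lambda r^{1/2}).$$

2) Let $|R|\le k$, and let $u$ be a unit vector with $L=\sum_{\lambda\in R}|g_\lambda^*u|^2\ge4$. Given positions with $R\subset S$, the variable $|u^*Af|^2$ is distributed as $L'|v_1|^2$ for some $L'\ge L$. Moreover, $\Pr(|v_1|^2\ge y)=(1-y)^{k-1}$ for $0\le y\le1$. Since $|u^*Af|^2\ge2$ implies failure, (7) gives
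$$\epsilon_{\rm u}(k,\delta)\ge(k/eN)^{|R|}(1-2/L)^{k-1}\ge\exp\big(-2|R|\ell-4k/L\big).\tag{10}$$
For prime $m$, use (8). For $m=p^2$, use (9) with any $R\subset V^2$ of size $\lceil4\sqrt{rm}\rceil$, so that $L\ge4\sqrt r$. In both cases $|R|\le k$, because $k\ge800\sqrt m$, and $k=r\sqrt m\,\ell$ if $r>1$. Substituting $k\le r\Lambda$ into (10) completes the proof. ∎

**Proof (Theorem 5):** Let $\mathcal N=\{h\in\ker A:\|h\|_1\le1\}$. If $\|h_S\|_1<1/2$ for all $h\in\mathcal N$, then every vector supported in $S$ is recovered [3, Thm. 4.4]. The supremum of $\|h_S\|_1$ is also the quantity estimated in [9]. To obtain the correct exponent, we treat small and large entries separately. Note that $h=-Hh$ on $\mathcal N$, so $\|h\|_\infty\le\mu$.

1) Put $\beta=\mu\ell^{-2}$ and $Z=\sup_{h\in\mathcal N}\sum_j\min\{|h_{\lambda_j}|,\beta\}$. Let $\varepsilon_j$ be independent random signs. The set $\mathcal N$ is invariant under multiplication by $\mathrm i$. Symmetrization and the contraction principle [20, Ch. 11] therefore give
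$$\begin{aligned}\mathbb EZ&\le2\,\mathbb E\sup_h\sum_j|\mathrm{Re}\,h_{\lambda_j}|\le\frac{2k}N+4\,\mathbb E\sup_h\sum_j\varepsilon_j\,\mathrm{Re}\,h_{\lambda_j}\\&\le\frac{2k}N+4\,\mathbb E\max_\lambda\Big|\sum_j\varepsilon_jH_{\lambda_j\lambda}\Big|\le C\sqrt{k\ell/m}.\end{aligned}$$
The last step uses (G1) and Hoeffding's inequality. With $c$ small enough, $\mathbb EZ\le\eta/4$.

A supremum of sums of independent terms in $[0,\beta]$ is self-bounding after division by $\beta$. By [20, Thm. 6.12],
$$\Pr(Z\ge\mathbb EZ+y)\le\exp\Big(-\frac{y^2}{\beta(2\mathbb EZ+2y/3)}\Big).$$
Hence $\Pr(Z\ge\eta/2)\le\exp(-\eta\sqrt m\,\ell^2/11)$.

2) Apply Lemma 6 with $\theta=\ell^{-2}/2$. In each cell that meets $\mathcal N$, fix a vector $h'\in\mathcal N$ and put $R=\{\lambda:|h'_\lambda|>\beta/2\}$. Then $|R|\le2\sqrt m\,\ell^2$. Every $h\in\mathcal N$ in this cell satisfies $\|h-h'\|_\infty=\|H(h-h')\|_\infty\le\beta/2$. So all its entries of modulus above $\beta$ lie in $R$.

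Suppose that $Z<\eta/2$ and $\|h_S\|_1\ge1/2$ for some $h\in\mathcal N$. Since $\|h\|_\infty\le\mu$, one of the sets $R$ contains at least $s=\lceil(1-\eta)\sqrt m/2\rceil$ of the positions. This has probability at most
$$e^{C\ell^6}\binom ks\Big(\frac{|R|}N\Big)^s\le e^{C\ell^6}\Big(\frac{C\ell^2k}N\Big)^s=(k/N)^{(1-o(1))s},$$
because $k/N\le1/m$. Together with 1), this proves (a).

3) Let $m$ be prime. The product $\zeta_{a+1}\overline{\zeta_a}$ is a nondegenerate quadratic phase in $a$. So the average of $|\zeta_{a+1}-\zeta_a|^2$ is at least $2-2\mu\ge1$. Fix $a$ with $|\zeta_{a+1}-\zeta_a|\ge1$.

Let $u(x)=\sum_{n\equiv x}e^{-\pi n^2/m}$, where $n$ runs over the integers congruent to $x$ modulo $m$. For $j=0,1$, Poisson summation gives
$$u_j(b):=\phi_{j,b}^*u=(1+2\mathrm ij)^{-1/2}\sum_{n\equiv b}\exp\Big(-\frac{\pi n^2}{(1+2\mathrm ij)m}\Big).$$
In particular, $|u_j(b)|\le\sum_{n\equiv b}e^{-\pi n^2/(5m)}$. For both $j$ we have $\sum_bu_j(b)\phi_{a+j,b}(x)=\psi(ax^2)u(x)$. Hence the vector $h$ with entries
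$$h_{(a+j,b)}=(-1)^j\,\overline{\zeta_{a+j}}\,u_j(b),\qquad j=0,1,$$
and zeros elsewhere, lies in $\ker A$. Setting $x=0$ gives $\sum_bu_j(b)=\sqrt m\,u(0)\ge\sqrt m$. Therefore $|\sum_\lambda h_\lambda|\ge\sqrt m$.

Let $T=\{a,a+1\}\times\{b:|b|\le2\sqrt m\}$. We have $2\sqrt5<5$ and $4\int_2^\infty e^{-\pi t^2/5}dt<0.13$. So for large $m$,
$$\|h\|_1\le5\sqrt m,\qquad\|h_{T^c}\|_1\le\tfrac14\sqrt m,\qquad\Big|\sum_{\lambda\in T}h_\lambda\Big|\ge\tfrac34\sqrt m .$$

4) Divide the unit circle into $63$ equal arcs. At least $k/63\ge|T|$ of the phases $v_j/|v_j|$ lie within $1/20$ of one unimodular number $\sigma$. Multiply $h$ by a phase so that $\overline\sigma\sum_{\lambda\in T}h_\lambda\le-\frac34\sqrt m$. If the positions of these values cover $T$, the right derivative of $t\mapsto\|f+th\|_1$ at $0$ is at most
$$\big(-\tfrac34+\tfrac5{20}+\tfrac14\big)\sqrt m<0 .$$
Then $f$ is not a minimizer. By (7), this happens with probability at least
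$$\big(k/(63eN)\big)^{8\sqrt m+2}\ge(k/N)^{9\sqrt m},$$
which proves (b).

5) Let $m=p^2$. Choose a non-square $\nu\in\mathbb F$ and put $W=\nu V$. The sum $\sum_{a\in W}\psi(ax^2)$ vanishes unless $\nu x^2\in\mathbb F_p$. All elements of $\mathbb F_p$ are squares in $\mathbb F$, so this condition forces $x=0$. For $a_0\notin W$ we obtain
$$\sum_{a\in a_0+W}\phi_{a,0}=e_0 .$$
The unitary Fourier transform maps $e_0$ to $\phi_{0,0}$. For $a\neq0$, it maps $\phi_{a,0}$ to a unimodular multiple of $\phi_{-1/(4a),0}$. So $\ker A$ contains a vector $h$ with exactly $p+1$ nonzero entries, all of modulus $1$.

Fix a set $T$ containing half of these indices. The vectors $h_T$ and $-h_{T^c}$ have the same measurements and the same $\ell_1$-norm, so $h_T$ is not recovered. By (7), $P_{\rm all}(k)\ge(k/eN)^{(p+1)/2}$, which proves (c). ∎
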